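# The Price of Realizability: Sharp Limits for Probability-Valued Doubly Robust Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly robust estimate of a counterfactual distribution is a signed measure, whereas a generative model must be a probability law. We determine the statistical cost of this difference. Suppose that one estimated law, computed from $n$ observations, must answer each of $M$ bounded queries, and that the propensity and outcome fits have errors $\delta_e$ and $\delta_P$. Over the least favorable queries, the minimax squared error per query is, up to constants,

$$\frac1n+\delta_e^2\delta_P^2+\min\Big\{\frac{\log(2+M/n)}{n},\ \delta_e^2,\ \delta_P^2\Big\}.$$

Signed estimators avoid the last term. Thus a probability law can be doubly robust for $O(n)$ arbitrary queries, and in general for no more. The lower bound persists for every negative-mass budget below that of augmented inverse-probability weighting. The upper bound comes from a polynomial-time reweighting algorithm, which also preserves first-order efficiency when $M=o(n)$. Finally, nonnegative weights give oracle inequalities for generative training, including denoising, without tail conditions on the fitted outcome law.

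## 1 Introduction

An estimated counterfactual distribution is useful because it answers many questions. One user asks how many rural pupils would read below a threshold in small classes. Another asks about a different group or a different threshold. If everyone in the sample had received the treatment, the empirical distribution would answer each question with error $O(n^{-1/2})$, and it would be a probability law.

With observational data, augmented inverse-probability weighting (AIPW) keeps the first property when the product of the nuisance errors is small (Robins et al., 1994). It loses the second. Anonymous (2026) shows that the resulting negative mass can make orthogonal generative losses unbounded, and repairs the target by projection in a chosen distance. This leaves open whether some other construction could keep both properties.

A two-outcome example from that paper indicates what the negative mass does. Let the propensity and both outcome probabilities equal $1/2$. AIPW turns a treated observation with outcome 0 into the masses $(3/2,-1/2)$. Now multiply the frequency of such observations by $1+t$ in a small covariate region, leaving the other kinds of observation unchanged. The counterfactual mass of outcome 1 in that region is multiplied by

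$$\frac{1+t/4}{1+t/2}=1-\frac t4+O(t^2).$$

Additional observations must therefore lower an estimated mass. If there are too many candidate regions for the data to locate the change, the estimator has to respond at the individual observations. A probability law has no mass to remove there.

We turn this observation into a sharp result. Theorem 1 gives the minimax risk over all probability-valued estimators. Theorem 2 identifies the exact amount of negative mass needed to escape the lower bound. Theorem 3 constructs the matching estimator, and Theorem 4 treats generative training. Proofs are in Appendices A–B. Appendix C discusses earlier work and the sources of our techniques.

## 2 What does a probability constraint cost?

### 2.1 Queries and their risk

We observe independent copies $(X_i,A_i,Y_i)$, $i\le n$. Here $A=1$ denotes the treatment of interest, and outcomes are recorded only for treated rows. Let $e(x)=\mathbb P(A=1\mid X=x)$, and let $P_x$ be the treated outcome law at $x$. The conditioning variable is $V=v(X)$.

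A *query* is a measurable function $f(v,y)\in[-1,1]$. Under consistency and conditional exchangeability, the law $P$ of $(V,Y^1)$ gives the answer

$$Pf=\mathbb E\,m_f(X),\qquad m_f(x)=\int f(v(x),y)\,dP_x(y).$$

The fits $\widehat e\in[c,1]$ and $\widehat P_x$ come from independent data and are held fixed. We define $\widehat m_f$ by using $\widehat P_x$ in place of $P_x$. The model $\mathcal M$ consists of all observation laws with

$$e\ge c,\qquad \|\widehat e-e\|_\infty\le\delta_e,\qquad \mathbb E\,d_{\rm TV}(\widehat P_X,P_X)^2\le\delta_P^2. \tag{1}$$

The overlap constant $c\in(0,1/4]$ is fixed. Unless stated otherwise, constants depend only on $c$.

With $W_i^0=A_i/\widehat e(X_i)$, the AIPW measure is

$$\widehat Q=\frac1n\sum_{i=1}^n\Big\{W_i^0\,\delta_{(V_i,Y_i)}+(1-W_i^0)\,\delta_{V_i}\otimes\widehat P_{X_i}\Big\}.$$

Its bias on $f$ is $\mathbb E\{(1-e/\widehat e)(\widehat m_f-m_f)\}$, and its summands are bounded. Hence every query satisfies

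$$\mathbb E(\widehat Qf-Pf)^2\le C\big(n^{-1}+\delta_e^2\delta_P^2\big). \tag{2}$$

A *design* specifies the sample spaces, the map $v$, the fits, and queries $f_1,\dots,f_M$. An estimator $R$ may depend on the design and the error bounds, and may be randomized. Define

$$\mathfrak R_+=\sup_{\text{designs}}\ \inf_R\ \sup_{\mathcal M}\ \max_{j\le M}\ \mathbb E(Rf_j-Pf_j)^2, \tag{3}$$

where $R$ takes values in the probability laws of $(V,Y)$. Define $\mathfrak R_\pm$ in the same way, allowing signed measures of mass one.

The class in (3) contains every method whose answers are expectations under a single law. It includes projections, targeted substitution estimators, normalized nonnegative weights, posterior predictive laws, and generative models.

### 2.2 The minimax rate

**Theorem 1 (The price of realizability).** *For all $n,M\ge1$ and $\delta_e,\delta_P\in[0,1/4]$,*

$$\mathfrak R_+\asymp\frac1n+\delta_e^2\delta_P^2+\min\Big\{\frac{\log(2+M/n)}n,\ \delta_e^2,\ \delta_P^2\Big\},\qquad \mathfrak R_\pm\asymp\frac1n+\delta_e^2\delta_P^2. \tag{4}$$

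The signed rate is the known structure-agnostic rate (Jin & Syrgkanis, 2025), included for comparison. The additional term is the new part. It is negligible if either nuisance is known to accuracy $n^{-1/2}$.

Suppose instead that both errors are of larger order than $n^{-1/2}$, while their product is $O(n^{-1/2})$. Then a probability-valued estimator attains the root-$n$ rate for every family of $M$ queries **if and only if $M=O(n)$**.

**Example: cube-root nuisance errors.** Take $\delta_e=\delta_P=n^{-1/3}$. The optimal root mean squared errors have the following orders.

| Number of queries | Signed measure | Probability law |
|---|---|---|
| $M=O(n)$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $M=n^2$ | $n^{-1/2}$ | $(\log n/n)^{1/2}$ |
| $\log M\ge n^{1/3}$ | $n^{-1/2}$ | $n^{-1/3}$ |

In the last row, no probability law improves on the rate obtained from one nuisance alone.

The order of maximum and expectation in (3) matters. Projection does not increase error in a chosen Hilbert distance (Anonymous, 2026, Theorem 5), such as the distance that averages over queries. Theorem 1 shows that it can still damage individual answers, and that no other repair avoids this. Which answer is damaged depends on the unknown law.

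### 2.3 How much negative mass is needed?

The obstruction is not confined to one special distribution. Fix any law $\mathbb P_0$ with atomless $X$, outcomes in $\{1,\dots,J\}$, and propensity $e_0\ge c$. Let $p_l(x)$ be its treated outcome probabilities. Take $V=X$, and let the fits be correct at $\mathbb P_0$. The expected negative mass of $\widehat Q$ under $\mathbb P_0$ is

$$\nu_*=\sum_{l=1}^J\nu_l,\qquad \nu_l=\mathbb E_0\big[\{1-e_0(X)\}\,p_l(X)\{1-p_l(X)\}\big]. \tag{5}$$

For $0<\delta\le1/3$, let $\mathcal N(\delta)$ contain the laws with $|d\mathbb P/d\mathbb P_0-1|\le\delta$. Both nuisance errors are at most $3\delta$ on this neighborhood.

**Theorem 2 (The negative mass of AIPW is necessary).**

*(i) Let $0\le\nu<\nu_*$. There is $\kappa>0$, depending only on $J$ and $\nu_*-\nu$, with the following property. For all $n,M,\delta$ there are $M$ queries such that every mass-one estimator with negative mass at most $\nu$ satisfies*

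$$\sup_{\mathcal N(\delta)}\max_{j\le M}\mathbb E(Rf_j-Pf_j)^2\ge\kappa\min\Big\{\frac{\log(2+M/n)}n,\ \delta^2\Big\}.$$

*(ii) Let $\nu>\nu_*$. For all sufficiently small $\delta$, an estimator with negative mass at most $\nu$ has risk $O(n^{-1}+\delta^4)$, uniformly over $\mathcal N(\delta)$ and all queries. The constant depends on $c$ and $\nu-\nu_*$.*

In the introductory example, $\nu_*=1/4$. A budget of $0.24$ therefore gives the same order of lower bound as a budget of zero.

## 3 Repair by sequential reweighting

We attain the rate by placing nonnegative weights $W_i$ on the treated rows. The weights have two jobs. They must balance the $M$ known functions $\widehat m_{f_j}$. They must also be nearly unbiased against the unknown functions $m_{f_j}-\widehat m_{f_j}$.

Choosing the weights after inspecting all treatments gives no direct control of the second requirement. We instead reveal the treatments one at a time and compensate on rows that have not yet been revealed.

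**Theorem 3 (A probability law that tracks AIPW).** *There are $\delta_0>0$ and a randomized algorithm, polynomial in $n$ and $M$, with the following property. From $c$ and the numbers $A_i,\widehat e(X_i),\widehat m_{f_j}(X_i)$, it computes weights $W_i\ge0$ that vanish on untreated rows. Let $R$ be the normalized weighted empirical law, or any fixed law if all weights vanish. If $\delta_e\le\delta_0$, then uniformly over $\mathcal M$,*

$$\max_{j\le M}\mathbb E(Rf_j-\widehat Qf_j)^2\le C\Big\{\frac{\log(2+M/n)}n+\delta_e^2\delta_P^2\Big\}. \tag{6}$$

*If $M=o(n)$, $\delta_e,\delta_P\to0$, and $\delta_e\delta_P=o(n^{-1/2})$, the left side is $o(1/n)$.*

For $o(n)$ arbitrary queries, each answer therefore inherits the limit distribution and efficiency of AIPW. No smoothness, sparsity, or eigenvalue condition is imposed on the queries.

### 3.1 Computing the weights

Put $\xi_i=W_i^0-1$. The algorithm works in rounds. A round receives $s$ unrevealed rows and vectors $u_1,\dots,u_M\in[-1,1]^s$, and returns multipliers $z\in\mathbb R_+^s$. Set

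$$\eta=\frac1{128},\qquad \Lambda=\log(3+M/s),\qquad k=\lfloor\varepsilon s/\Lambda\rfloor,\qquad \lambda=\sqrt{\Lambda/s},$$

where $\varepsilon$ is a small constant fixed in Appendix B.1.

If $k=0$, reveal all rows and return $z=\mathbf 1+\xi$. Otherwise append $-u_1,\dots,-u_M$ to the list and start from $z=\mathbf 1$. Call a row *active* if it is unrevealed and $|z_i-1|\le1/2$. Repeat the following steps while more than $\eta s$ rows are active.

1. Form the potential $\Phi(z)=\sum_{j\le2M}\exp\{\lambda\langle z-\mathbf 1,u_j\rangle\}$. Call the $\min(k,2M)$ vectors with largest $\langle z-\mathbf 1,u_j\rangle$ *protected*.
2. Restrict the protected vectors and $\nabla\Phi(z)$ to the active coordinates. On these coordinates, let $H$ be the orthogonal projection onto their span, and let $\Pi=I-H$.
3. Choose $i$ uniformly from the active rows with $H_{ii}\le4k/(\eta s)$. Let $q_i$ be column $i$ of $\Pi$ divided by $\Pi_{ii}$, extended by zero to inactive rows.
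4. Reveal $A_i$ and replace $z$ by $z+z_i\xi_iq_i$.

Step 4 multiplies the weight of row $i$ by $A_i/\widehat e(X_i)$. It adjusts the other active rows so that no protected imbalance changes.

For the full algorithm, add the constant query and start with $W=\mathbf 1$. Round $t=0,1,\dots$ acts on the set $U_t$ of unrevealed rows, with

$$u_j=\big(2^{-t}W_i\,\widehat m_{f_j}(X_i)\big)_{i\in U_t}.$$

It then multiplies each $W_i$, $i\in U_t$, by $z_i$. Every step reveals a row, so there are at most $n$ steps in total.

## 4 Nonnegative objectives for generative models

Training compares all candidates at once. Even with counterfactual data, this can cost a logarithm of the number of candidates. We show that a nonnegative objective keeps this oracle term and has a product remainder.

Let $\mathcal G$ be a finite class with finite losses $\ell_g(v,y)\ge0$. For a reference loss $\ell_*$, write $\mathcal E(g)=P(\ell_g-\ell_*)$. Assume that

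$$\ell_g\le b\quad P\text{-almost surely},\qquad P(\ell_g-\ell_*)^2\le\beta\,\mathcal E(g)\qquad(g\in\mathcal G). \tag{7}$$

Both conditions concern the true law only. We measure the outcome error in Hellinger distance,

$$h^2=\mathbb E\int\Big(\sqrt{d\widehat P_X}-\sqrt{dP_X}\Big)^2 .$$

Let $\mathcal T=\{b2^{-j}:0\le j\le\lceil\log_2n\rceil\}$, and put $t=\log(10|\mathcal G|^2|\mathcal T|/\alpha)$ for $\alpha\in(0,1)$. Write $[f]_\tau$ for $f$ clipped to $[-\tau,\tau]$, and $\mathbb P_n$ for the sample average. Choose $w\in[1,1/c]^n$ to minimize $\max_i|w_i-1/\widehat e(X_i)|$ subject to

$$\big|\mathbb P_n(Aw-1)\widehat m_{[f]_\tau}\big|\le c^{-1}\Big(\frac tn\,\mathbb P_n\widehat m_{[f]_\tau}^2\Big)^{1/2} \tag{8}$$

for all $f=\ell_g-\ell_{g'}$ and $\tau\in\mathcal T$. This is a linear program. If it is infeasible, use $w_i=1/\widehat e(X_i)$.

**Theorem 4 (Training with nonnegative weights).** *Let $\widehat g$ minimize $\sum_iA_iw_i\ell_g(V_i,Y_i)$ over $\mathcal G$. Under (7) and the propensity conditions in (1), with probability at least $1-\alpha$,*

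$$\mathcal E(\widehat g)\le2\min_{g\in\mathcal G}\mathcal E(g)+C\Big\{\frac{(\beta+b)t}n+\beta\,\delta_e^2h^2\Big\}.$$

**Example: denoising.** Suppose the true outcomes and the candidate denoisers take values in a Euclidean unit ball. Average over diffusion time $T$ and Gaussian noise $\zeta$ to obtain

$$\ell_g(v,y)=\mathbb E\big\|y-g\big(v,T,\sqrt{\bar\alpha_T}\,y+\sqrt{1-\bar\alpha_T}\,\zeta\big)\big\|^2 .$$

Let $\ell_*$ be the loss of the posterior mean $g_*$. Then $\mathcal E(g)=\mathbb E\|g-g_*\|^2$ and $|\ell_g-\ell_*|\le4\,\mathbb E(\|g-g_*\|\mid v,y)$. Thus (7) holds with $b=4$ and $\beta=16$.

The fitted law may have unbounded support and no finite moments. Growing fitted moments make the signed denoising loss unbounded in Anonymous (2026, Proposition 4), but they do not enter this bound.

## 5 Discussion

Negative mass is what lets one estimate be doubly robust for every query. It can be removed at no first-order cost for $o(n)$ queries, and at a constant-factor cost for $O(n)$ queries. Beyond that point, the worst-case error of every probability-valued method grows until it reaches the singly robust rate. A fitted generator should therefore be accompanied by the signed estimate when users need inference on questions not specified in advance.

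Theorem 1 concerns the least favorable family of $M$ queries, and structured families can be easier. The upper bounds use uniform overlap and a supremum-norm propensity error. We have not optimized the constants or tested the algorithms numerically.

## A Lower bounds and negative mass

### A.1 Proof of Theorem 2(i)

In this subsection $C$ is an absolute constant, and $\mu$ is the covariate law under $\mathbb P_0$. For a small constant $\kappa_1\le1/176$, set

$$a^2=\kappa_1\min\{\log(2+M/n)/n,\ \delta^2\}.$$

Suppose first that $a^2<1/n$. Take $f(x)\in\{\pm1\}$ with $\int f\,d\mu=0$. The laws $(1\pm af/4)\mathbb P_0$ lie in $\mathcal N(\delta)$ and have $Pf=\pm a/4$. Their $n$-fold products are within total variation $1/2$ of each other. Le Cam's two-point bound gives risk at least $a^2/C$.

Assume now that $a^2\ge1/n$, so that $\log(2+M/n)\ge1/\kappa_1$. Let $B$ be the largest power of two not exceeding $M/(2J)$, and put $\omega=n/B$. By decreasing $\kappa_1$, we can make $a$ and $\omega$ as small as required and ensure that

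$$1\le na^2\le\tfrac1{88}\log(1/\omega). \tag{9}$$

**Alternatives.** Partition the covariate space into cells $C_1,\dots,C_B$ of equal $\mu$-mass. Identify $\chi\in\{\pm1\}^B$ with a function that is constant on each cell. Fix a label $l$, and define

$$S=\mathbf 1(A=1,Y\ne l),\qquad d\mathbb P_\chi=\frac{1+a\chi(X)S}{Z_\chi}\,d\mathbb P_0,\qquad f_\chi(x,y)=\chi(x)\mathbf 1(y=l).$$

The normalizer satisfies $|Z_\chi-1|\le a$, so $\mathbb P_\chi\in\mathcal N(4a)\subset\mathcal N(\delta)$.

Put $u=a\chi(1-p_l)$. Under $\mathbb P_\chi$, the covariate density relative to $\mu$ is $(1+e_0u)/Z_\chi$, and the treated probability of $l$ is $p_l/(1+u)$. The corresponding target $P_\chi$ therefore satisfies

$$P_\chi f_\chi=\frac1{Z_\chi}\int\chi p_l\,\frac{1+e_0u}{1+u}\,d\mu\le-a\nu_l+Ca^2+C\Big|\int\chi p_l\,d\mu\Big|. \tag{10}$$

For uniformly random signs, the last absolute value has expectation at most $B^{-1/2}$.

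**A Poisson experiment.** Observe a Poisson process with intensity $4n(1+a\chi S)\mathbb P_0$, or $4n\mathbb P_0$ at the baseline. Apply $R$ to $n$ of its points, chosen in random order. If there are fewer than $n$ points, return a fixed probability law.

That event has probability at most $\exp(-n/4)\le4a^2$, and $R$ has total variation norm at most 3. This modification therefore changes each bias and each risk by at most $Ca^2$. Below, $\mathbb E_0$ and $\mathbb E_\chi$ refer to the Poisson experiment.

Let $k_b$ count the points with $X\in C_b$ and $S=1$. At the baseline these counts are independent Poisson variables with means $\theta_b\le4\omega$. The likelihood ratio is

$$L_\chi=\prod_b(1+a\chi_b)^{k_b}\exp(-a\theta_b\chi_b).$$

Let $\bar L$ be its average over all sign vectors. The Poisson generating function gives

$$\mathbb E_0L_\chi^4\le\exp(44na^2),\qquad \mathbb E_0\bar L^2=\prod_b\cosh(a^2\theta_b)\le\exp(8n^2a^4/B). \tag{11}$$

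The average of $L_\chi\chi_b$ over all sign vectors is $\bar L\,t_b$, where

$$t_b=\tanh(k_b\operatorname{artanh}a-a\theta_b),\qquad -4a\omega\le t_b\le ak_b. \tag{12}$$

The upper bound uses subadditivity of $\tanh$ on $[0,\infty)$. The lower bound says that the data never give appreciable evidence for a negative sign.

**The queries.** Draw independent uniform sign vectors $\chi^1,\dots,\chi^B$, and set

$$D_b=\frac1B\sum_{j=1}^BL_{\chi^j}\chi^j_b-\bar L\,t_b.$$

Given the data, $D_b$ is an average of $B$ independent centered terms. Its fourth moment is at most $48B^{-2}$ times the average of $L_\chi^4$ over signs. By (11) and Markov's inequality, we can fix a list for which

$$\mathbb E_0\|D\|_4^4\le\frac{C\exp(44na^2)}B\le Ca^2\omega^{1/2},\qquad \frac1B\sum_j\Big|\int\chi^jp_l\,d\mu\Big|\le\frac3{\sqrt B}\le3a\omega^{1/2}. \tag{13}$$

The second inequality in each chain uses (9). The list does not depend on the estimator.

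For each label $l$, take the $B$ queries $f_{\chi^j}$. Also take the $B$ queries $f_\chi$ for which $\chi$ is a row of a $B\times B$ Hadamard matrix. There are $2JB\le M$ queries in all.

**The estimator's response.** If some query has risk above $a^2$ at $\mathbb P_0$, we are done. Otherwise, fix $l$ and put $r_b=R(C_b\times\{l\})$. Parseval's identity for the Hadamard queries gives

$$\mathbb E_0\|r\|_2^2\le Ca^2+2/B\le Ca^2. \tag{14}$$

Changing measure,

$$\frac1B\sum_j\mathbb E_{\chi^j}Rf_{\chi^j}=\mathbb E_0\langle r,D\rangle+\mathbb E_0\bar L\langle r,t\rangle. \tag{15}$$

For the first term, use $\|r\|_{4/3}\le\|r\|_1^{1/2}\|r\|_2^{1/2}$, Hölder's inequality, (13), and (14):

$$|\mathbb E_0\langle r,D\rangle|\le\sqrt3\,(\mathbb E_0\|r\|_2^2)^{1/4}(\mathbb E_0\|D\|_4^4)^{1/4}\le Ca\omega^{1/8}.$$

For the second term, let $N_l=\sum_b\max(-r_b,0)$ and $K^2=\sum_b(k_b-1)_+^2$. By (12),

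$$\langle r,t\rangle\ge-12a\omega-aN_l-a\|r\|_2K.$$

Equation (9) gives $n^2a^2/B\le\omega\log(1/\omega)\le C\omega^{1/2}$. Since $N_l\le1$, (11) implies

$$\mathbb E_0\bar LN_l\le\mathbb E_0N_l+(\mathbb E_0\bar L^2-1)^{1/2}\le\mathbb E_0N_l+C\omega^{1/4}.$$

Under the probability law proportional to $L_\chi L_{\chi'}$ times the baseline, $k_b$ is Poisson with mean at most $4\theta_b$. Also $(k-1)_+^2\le k(k-1)$. Averaging over $\chi,\chi'$ gives

$$\mathbb E_0\bar L^2K^2\le\mathbb E_0\bar L^2\sum_b(4\theta_b)^2\le Cn^2/B.$$

By (14) and Cauchy–Schwarz, $\mathbb E_0\bar L\|r\|_2K\le Can/\sqrt B\le C\omega^{1/4}$.

**Conclusion.** Combining these bounds with (10), (13), and (15),

$$\frac1B\sum_j\big(\mathbb E_{\chi^j}Rf_{\chi^j}-P_{\chi^j}f_{\chi^j}\big)\ge a\big\{\nu_l-\mathbb E_0N_l-C(a+\omega^{1/8})\big\}.$$

The baseline experiment is the same for all labels, and $\sum_lN_l\le\nu$. Sum over $l$ and return to the original experiment. Some query, at some law in $\mathcal N(\delta)$, has bias at least

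$$a\big\{(\nu_*-\nu)/J-C(a+\omega^{1/8})\big\}.$$

For sufficiently small $\kappa_1$ this is at least $a(\nu_*-\nu)/(2J)$, which proves the claim. □

### A.2 Proof of Theorem 2(ii)

The negative mass of $\widehat Q$ is at most

$$\frac1n\sum_iA_i\{1/e_0(X_i)-1\}\{1-p_{Y_i}(X_i)\},$$

with equality when the covariates are distinct. The summands lie in $[0,1/c]$. Their mean is $\nu_*$ at $\mathbb P_0$, which verifies (5), and at most $(1+\delta)\nu_*$ on $\mathcal N(\delta)$.

Return $\widehat Q$ if its negative mass is at most $\nu$, and a fixed probability law otherwise. For $\delta\le(\nu-\nu_*)/2$, Hoeffding's inequality makes the second case exponentially unlikely. The bound (2), which uses only the fitted overlap $\widehat e\ge c$, completes the proof. □

### A.3 The lower bounds in Theorem 1

It suffices to prove each term separately. Use a uniform baseline covariate on $[0,1]$, with $V=X$, $\widehat e=1/2$, and a uniform fitted outcome on $\{\pm1\}$.

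*Sampling term.* The two-point argument that opens Appendix A.1 changes only the covariate law. With $a=n^{-1/2}$ it gives risk of order $1/n$ for any estimator.

*Product term.* Divide $[0,1]$ into $L$ equal cells with independent uniform signs $\sigma$. For $v_0=\pm\delta_P$, set

$$e=\tfrac12+\delta_e\sigma,\qquad \mathbb E(Y\mid X,A=1)=v_0(\sigma-2\delta_e).$$

These laws satisfy (1). Averaging the sign in one cell gives $\mathbb EA=1/2$ and $\mathbb E(AY)=0$. On the event that no cell is sampled twice, the two mixtures therefore give the same data law.

For the query $f=y$, the target is $v_0(\bar\sigma-2\delta_e)$, where $\bar\sigma$ is the average sign. As $L\to\infty$, the collision probability and $\mathbb E\bar\sigma^2$ vanish. Every estimator thus has worst-case risk at least $4\delta_e^2\delta_P^2$.

*Realizability term.* Here $\nu_*=1/4$, and $\mathcal N(\delta)\subset\mathcal M$ for $\delta=\min(\delta_e,\delta_P)/3$. If $\delta>0$, apply Theorem 2(i) with $\nu=0$. □

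## B Nonnegative weights

### B.1 One round

Condition on the covariates. The variables $\xi_i$ are independent, with $|\xi_i|\le1/c$ and $|\mathbb E\xi_i|\le\rho:=\delta_e/c$. The algorithm selects rows using only revealed values and independent randomness. Given its history, the unrevealed $\xi_i$ therefore keep their original joint law. Vector norms in this appendix are Euclidean.

**Lemma 5 (One round).** *There are $\varepsilon,\rho_0>0$, depending only on $c$, such that the following holds for $\rho\le\rho_0$. Let $U$ be the set left unrevealed by a round on $s$ rows. There is $y\in[-1,1]^s$ such that $z_i=1+y_i$ on $U$ and $z_i=(1+y_i)W_i^0$ elsewhere. Moreover:*

*(a) $\mathbb E\langle z-\mathbf 1,d\rangle^2\le C(1+s\rho^2)\|d\|^2$ for every fixed $d\in\mathbb R^s$.*

*(b) $\mathbb E\|y\|^2\le C\{\min(M,s)+s\rho^2\}$ and $\mathbb E|U|\le s/64$.*

*(c) $\mathbb E\max_j\langle z-\mathbf 1,u_j\rangle^2\le Cs\log(1+M/s)$.*

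*Proof.* If $2M\le k$, all vectors are protected throughout and the left side of (c) is zero. If $2M>k$, then $2M>\varepsilon s/\Lambda$. This bounds $M/s$ below by a constant, so $\Lambda\le C\log(1+M/s)$. It therefore suffices to prove (c) with the bound $Cs\Lambda$.

When $k=0$, take $y=0$. Parts (a) and (b) are immediate, and (c) follows from $s^2\le s\Lambda/\varepsilon$.

Assume $k\ge1$. Choose $\varepsilon$ small enough that

$$\frac3{2c}\Big(\sqrt\varepsilon+\sqrt{8\varepsilon/\eta}\Big)\le\frac12. \tag{16}$$

Below, $C_1$ and $C_2$ depend on $c$ but not on $\varepsilon$. Put $\gamma=4k/(\eta s)$, so that $\gamma\le4\varepsilon/(\eta\Lambda)\le1/2$.

Since $\operatorname{tr}H\le2k$, at most $\eta s/2$ rows have $H_{ii}>\gamma$. The eligible set $\mathcal I$ in Step 3 thus has at least $\eta s/2$ members. Let $\mathbf b_i$ be the $i$th coordinate vector. For $i\in\mathcal I$, coordinate $i$ of $q_i$ equals one, and

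$$\|q_i-\mathbf b_i\|^2=\frac{H_{ii}}{1-H_{ii}}\le2H_{ii}\le2\gamma. \tag{17}$$

By (16), every coordinate other than the revealed one moves by at most $1/2$ in a step. Inactive rows do not move. Let $y$ be the sum of $z_i\xi_i(q_i-\mathbf b_i)$ over the steps. This gives the stated representation of $z$, with $|y_i|\le1$.

*Part (a).* Write $\Delta=z_i\xi_iq_i$ for a step, and $\mathbb E'$ for expectation given the preceding history. We have $\langle\Delta,d\rangle=(z_i/\Pi_{ii})\,\xi_i(\Pi d)_i$, with $0\le z_i/\Pi_{ii}\le3$. Averaging over $i\in\mathcal I$ and using $\|\Pi d\|\le\|d\|$,

$$\mathbb E'\langle\Delta,d\rangle^2\le\frac{C_1\|d\|^2}s,\qquad |\mathbb E'\langle\Delta,d\rangle|\le\frac{C_1\rho\|d\|}{\sqrt s}. \tag{18}$$

There are at most $s$ steps. Splitting their sum into a martingale and its drift proves (a).

*Part (b).* The range of $H$ has dimension at most $\min(M,2\varepsilon s)$. By (17), the conditional second moment of an increment of $y$ is at most $C_1\min(M,\varepsilon s)/s$.

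The conditional mean of that increment is $|\mathcal I|^{-1}(\Pi x'-x)$. Here $x_i=z_i\mathbb E\xi_i$ and $x_i'=x_i/\Pi_{ii}$ on $\mathcal I$, and both vectors vanish elsewhere. This mean has norm at most $C_1\rho/\sqrt s$. The same martingale decomposition gives

$$\mathbb E\|y\|^2\le C_2\{\min(M,\varepsilon s)+s\rho^2\}.$$

At termination, each unrevealed row is either active or has $|y_i|>1/2$. Hence $|U|\le\eta s+4\|y\|^2$. Decrease $\varepsilon$ and choose $\rho_0$ so that $4C_2(\varepsilon+\rho_0^2)\le1/128$. This proves (b).

*Part (c).* Since $k\ge1$, we have $\Lambda/s\le\varepsilon$. Equations (16) and (17) give

$$\lambda|\langle\Delta,u_j\rangle|\le\frac3{2c}\sqrt{\frac\Lambda s}\,\big(1+\sqrt{2\gamma s}\big)\le1 .$$

Apply $\exp(x)\le1+x+x^2$, valid for $|x|\le1$, to each term of $\Phi$. The linear terms sum to zero for every value of $\xi_i$, because $\Delta\perp\nabla\Phi$. Thus propensity error causes no first-order drift in the potential. By (18) and $\|u_j\|^2\le s$,

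$$\mathbb E'\Phi(z+\Delta)\le(1+C_1\lambda^2)\Phi(z).$$

Let $\Phi_*$ be the largest potential reached. The maximal inequality for nonnegative supermartingales gives

$$\mathbb P\{\Phi_*>2M\exp(C_1\Lambda+x)\}\le\exp(-x),\qquad x\ge0. \tag{19}$$

An inner product $\langle z-\mathbf 1,u_j\rangle$ changes only when $u_j$ is unprotected. Just before such a step, its term in the potential is at most $\Phi/k$. Considering its last change, and using both signs of $u_j$, we obtain

$$\lambda\max_j|\langle z-\mathbf 1,u_j\rangle|\le1+\log_+(\Phi_*/k).$$

Finally, $k\ge\varepsilon s/(2\Lambda)$ implies $\log_+(2M/k)\le C\Lambda$. By (19), the required second moment is at most $C\Lambda^2/\lambda^2=Cs\Lambda$. □

### B.2 Proof of Theorem 3

Take $\delta_0=c\rho_0$, and count the constant query among the $M$ queries. At the start of round $t$, the weights on $U_t$ lie in $[0,2^t]$, so Lemma 5 applies. It gives

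$$\mathbb E(|U_t|\mid X_1,\dots,X_n)\le64^{-t}n. \tag{20}$$

Let $y^t$ be the vector from round $t$, extended by zero outside $U_t$. The final weights are $W_i=W_i^0\prod_t(1+y_i^t)$. They are nonnegative and vanish on untreated rows.

We bound three quantities by applying Minkowski's inequality over rounds. Functions of $X$ are identified with their vectors of sample values.

*Known functions.* The function $s\mapsto s\log(1+M/s)$ is increasing and concave. Lemma 5(c) and (20) give

$$\Big(\mathbb E\max_j\langle W-\mathbf 1,\widehat m_{f_j}\rangle^2\Big)^{1/2}\le C\sqrt n\sum_{t\ge0}4^{-t}\sqrt{\log(1+64^tM/n)}. \tag{21}$$

*Size of the adjustment.* Telescoping gives $|W_i-W_i^0|\le c^{-1}\sum_t2^t|y_i^t|$. By Lemma 5(b),

$$\big(\mathbb E\|W-W^0\|^2\big)^{1/2}\le C\sqrt n\Big\{\delta_e+\sum_{t\ge0}2^t\min\big(8^{-t},\sqrt{M/n}\big)\Big\}. \tag{22}$$

*Unknown functions.* Let $d=m_f-\widehat m_f$, so that $|d_i|\le2$ and $\mathbb E\|d\|^2\le4n\delta_P^2$. In round $t$, apply Lemma 5(a) to the vector $(W_id_i)_{i\in U_t}$. By (20), the second moment of that round's contribution is at most

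$$C4^t\,\mathbb E\Big\{\sum_{i\in U_t}d_i^2+\rho^2|U_t|\,\|d\|^2\Big\}\le C4^tn\big\{\min(64^{-t},\delta_P^2)+64^{-t}n\delta_e^2\delta_P^2\big\}.$$

Independence also gives $\mathbb E\langle W^0-\mathbf 1,d\rangle^2\le Cn\delta_P^2(1+n\delta_e^2)$. Consequently,

$$\big(\mathbb E\langle W-W^0,d\rangle^2\big)^{1/2}\le C\sqrt n\sum_{t\ge0}2^t\min(8^{-t},\delta_P)+Cn\delta_e\delta_P. \tag{23}$$

Put $\widetilde R=n^{-1}\sum_iW_i\delta_{(V_i,Y_i)}$. Then

$$n(\widetilde Rf-\widehat Qf)=\langle W-\mathbf 1,\widehat m_f\rangle+\sum_i(W_i-W_i^0)\{f(V_i,Y_i)-m_f(X_i)\}+\langle W-W^0,d\rangle .$$

The weights do not use the outcomes, so the middle term has second moment at most $\mathbb E\|W-W^0\|^2$. Normalizing $\widetilde R$ changes any answer by at most $n^{-1}|\langle W-\mathbf 1,\mathbf 1\rangle|$, which (21) controls.

The series in (21) is at most $C\sqrt{\log(2+M/n)}$, and the series in (22) and (23) are bounded. This proves (6). Under the additional assumptions, dominated convergence makes all three right sides $o(\sqrt n)$. □

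### B.3 The upper bounds in Theorem 1

Equation (2) gives the signed bound. For the probability-valued bound, consider two further estimators.

The plug-in law $n^{-1}\sum_i\delta_{V_i}\otimes\widehat P_{X_i}$ has risk at most $C(n^{-1}+\delta_P^2)$. The measure $n^{-1}\sum_iW_i^0\delta_{(V_i,Y_i)}$ has bias at most $\delta_e/c$ on every query, including the constant. After normalization, its risk is at most $C(n^{-1}+\delta_e^2)$.

If $\delta_e\le\delta_0$, use whichever of these two estimators and that of Theorem 3 has the smallest bound. If $\delta_e>\delta_0$, the plug-in law already has risk at most $C(n^{-1}+\delta_e^2\delta_P^2)$. Both cases give (4). □

### B.4 Proof of Theorem 4

Let $w_i^*=1/e(X_i)$. Given the covariates, Hoeffding's inequality shows that $w^*$ violates any one constraint in (8) with probability at most $2\exp(-2t)$. When $w^*$ is feasible, optimality gives $\max_i|w_i-w_i^*|\le2\delta_e/c^2$.

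Fix $f=\ell_g-\ell_{g'}$, and put $\sigma^2=Pf^2$ and $\bar\sigma=\sigma+b/n$. Let $\tau$ be the smallest member of $\mathcal T$ that is at least $\min(b,\sigma/h)$, with $\tau=b$ if $h=0$. Then

$$\tau h\le2\bar\sigma,\qquad P|f-[f]_\tau|\le\sigma h.$$

Write $m=m_f$ and $\widehat m=\widehat m_{[f]_\tau}$. For densities $p,\widehat p$ and $D=|\sqrt{\widehat p}-\sqrt p|$, we have $|\widehat p-p|\le2\sqrt p\,D+D^2$ and $\widehat p\le2p+2D^2$. Integrating gives

$$\mathbb E|\widehat m-m|\le3\sigma h+\tau h^2\le5\bar\sigma h,\qquad \mathbb E\widehat m^2\le2\sigma^2+2\tau^2h^2\le10\bar\sigma^2.$$

By Bernstein's inequality, outside an event of probability $3\exp(-t)$,

$$\mathbb P_n|\widehat m-m|\le C(\bar\sigma h+bt/n),\qquad \mathbb P_n\widehat m^2+\mathbb P_nm_{f^2}\le C(\bar\sigma^2+b^2t/n). \tag{24}$$

Now decompose

$$\begin{aligned}\mathbb P_nAwf-Pf={}&\mathbb P_nAw(f-m)+(\mathbb P_nAw^*m-Pf)\\&+\mathbb P_nA(w-w^*)\widehat m+\mathbb P_nA(w-w^*)(m-\widehat m).\end{aligned}$$

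The weights do not use the outcomes. Bernstein's inequality therefore applies to the first term conditionally on covariates and treatments, with variance controlled by (24). It applies directly to the second term. Both $w$ and $w^*$ satisfy (8), which with (24) bounds the third term. The fourth is at most $2c^{-2}\delta_e\mathbb P_n|m-\widehat m|$.

A union bound shows that, with probability at least $1-\alpha$, all loss differences satisfy

$$|\mathbb P_nAwf-Pf|\le C\big\{(Pf^2)^{1/2}\big(\sqrt{t/n}+\delta_eh\big)+bt/n\big\}.$$

Let $g_0$ minimize $\mathcal E$ over $\mathcal G$, and take $f=\ell_{\widehat g}-\ell_{g_0}$. Its weighted empirical mean is nonpositive, and (7) gives $Pf^2\le4\beta\,\mathcal E(\widehat g)$. Hence

$$\mathcal E(\widehat g)-\mathcal E(g_0)\le\tfrac12\mathcal E(\widehat g)+C\{(\beta+b)t/n+\beta\delta_e^2h^2\}.$$

Rearranging completes the proof. □

## C Related work

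The closest work is Anonymous (2026), which gives conditions for positivity of the AIPW masses and analyzes their projection. Its counterexamples concern that particular signed target. Theorems 1 and 2 apply to all estimators.

Probability constraints and efficiency are known to be compatible in several settings. Examples are targeted substitution (van der Laan & Rubin, 2006), bounded weighting (Tan, 2010), and isotonic correction (Westling et al., 2020). EP-learning (van der Laan et al., 2024) and kernel debiased plug-in estimation (Cho et al., 2024) debias many functionals with one fitted law under regularity conditions. Bickel & Ritov (2003) asked the related question of when a rate-optimal nonparametric estimate can be plugged into many functionals. We know of no earlier minimax rate for the cost of nonnegativity in doubly robust estimation, or threshold for the negative mass required.

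The product lower bound follows Robins et al. (2009), Balakrishnan et al. (2023), and Jin & Syrgkanis (2025). Hiding one alternative among many by averaging likelihood ratios is classical (Ingster & Suslina, 2003). The additional ingredient in Theorem 2 is the one-sided bound (12), which converts a limit on negative mass into bias.

Our algorithm draws on discrepancy theory. The factor $\log(M/n)$ and the use of shrinking rounds go back to Spencer (1985). Protecting the largest constraints and the gradient of an exponential potential comes from Levy et al. (2017). Pivot steps with least-squares compensation appear in the Gram–Schmidt walk (Bansal et al., 2018), which Harshaw et al. (2024) use to assign treatments. Those algorithms choose their own steps. Here the observed treatments dictate the steps, and their probabilities are only approximately known.

Theorem 4 builds on calibration to fitted values (Wu & Sitter, 2001) and approximate balancing (Zubizarreta, 2015; Athey et al., 2018). Recent generative methods instead use augmented objectives (Luedtke & Fukumizu, 2025; Melnychuk & Feuerriegel, 2026; Dance et al., 2026; Bozkurt et al., 2026). DoubleGen's bound permits infinite classes and $L_2$ propensity error under a mixed-Lipschitz condition on the outcome model. Theorem 4 uses a finite class and a supremum-norm propensity error. It requires only Hellinger accuracy of the outcome model, and its objective is nonnegative.
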